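# A Sharp Threshold for Compressing Data in Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed discriminant analysis trains a classifier on a few linear combinations of the samples. We determine how accurate any classifier can be when it sees $N$ scalar linear measurements of a large training matrix with $p$ features. The measurements may mix samples and features, and may be chosen adaptively. For two Gaussian classes with an arbitrary common covariance, the transition is all-or-nothing. With fewer than $p(p+1)/2-1$ measurements, the minimax error rate is exactly $1/2$. With at least $(1/2+\varepsilon)p^2$ measurements, it exceeds the Bayes rate by $(c+o(1))\,p/(N-p^2/2)$, for an explicit constant $c$. Non-adaptive measurements have threshold $p(p-1)$, and excess error $(c+o(1))\,p^2/N$ when $N\gg p^2$. Thus adaptivity improves on the best fixed sketch by a factor of $p$. In contrast, quadratic discriminant analysis needs $N\gg p^3$ for consistency, with or without adaptivity.

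## 1 Introduction

Linear Discriminant Analysis (LDA) estimates a separating direction from the class means and the pooled covariance matrix. For a training matrix $X\in\mathbb R^{n\times p}$ with large $n$, the covariance matrix is the expensive part.

Lapanowski and Gaynanova (2020) estimate it from $m\ll n$ random combinations of the samples. Their Compressed LDA retains $(m+2)p$ numbers, and they bound its excess error by a multiple of $\sqrt{p/m}$, uniformly over the population covariance. Their Projected LDA returns to the data to project every sample onto the estimated direction. They also propose a compressed Quadratic Discriminant Analysis (QDA), and ask about compressing samples and features simultaneously.

Each of these procedures sees $X$ only through linear measurements. We study all such procedures at once, and make the following contributions:

- We find the exact number of measurements needed to beat a coin flip when the means are known. It is $p(p+1)/2-1$ with adaptivity and $p(p-1)$ without.
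- We find the minimax excess error above the threshold, including its constant. On the budget of Compressed LDA with $m\gg p$, it is proportional to $p/m$ without adaptivity and to $1/m$ with it.
- We construct an adaptive method attaining this error. After an initial cost of about $p^2/2$, it uses one number per training sample in place of $p$.
- We show that adaptivity cannot lower the order $p^3$ of the budget required by QDA.

### 1.1 Related Works

Without compression, the excess error of LDA is of order $p/n$ (Efron, 1975; Cai and Zhang, 2019). For non-adaptive compression in regression, Pilanci and Wainwright (2016) prove lower bounds for row sketches, and Epperly and Webber (2026) identify the best embedding for sketch-and-solve. Clarkson and Woodruff (2009) show that streaming regression on worst-case inputs needs $\Omega(p^2/\varepsilon)$ bits. Azizyan et al. (2018) treat covariance estimation when each sample is projected separately. The order of our non-adaptive bound is natural in view of these works. What it adds is the sharp constant for arbitrary measurements and arbitrary classifiers.

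For adaptive access, Braverman et al. (2020) and Dereziński et al. (2026) count matrix–vector products. Kacham and Woodruff (2023) count rounds of linear measurements, and Childs et al. (2021) give quadratic query bounds over finite fields.

Two works are closest to our threshold. Rabin (1972) showed that solving $p-1$ homogeneous equations exactly takes $p(p+1)/2-1$ scalar products with individual rows. That count, and the elimination scheme in Theorem 1(ii), are his. Dagan et al. (2019) prove $\Omega(p^2)$ memory bounds for finding a null vector in one pass. They transfer these to linear separation by shifting the points along a coordinate axis, and our prior is a Gaussian version of that construction. To our knowledge, no earlier work gives a sharp threshold or a minimax risk for classification from adaptive linear measurements.

Our method combines the randomized range finder (Halko et al., 2011), sketched preconditioning (Rokhlin and Tygert, 2008), and a large-batch gradient correction (Frostig et al., 2015). The new step is building the preconditioner from about $p^2/2$ numbers, half the size of $p$ samples. Our lower bounds adapt the van Trees inequality (Gill and Levit, 1995). Lemma 4 is in the spirit of the bound of Hadar et al. (2019) for estimating a correlation by interactive communication.

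### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_{\rm op}$ for the operator norm. We put $\|v\|_\Sigma^2=v^\top\Sigma v$, and $P^\perp=I-P$ for an orthogonal projection $P$. The standard normal density is $\phi$, and its distribution function is $\Phi$. A standard Gaussian matrix has independent $N(0,1)$ entries.

## 2 Compression by Linear Measurements

### 2.1 Review of Compressed LDA

We work in the setting of Theorem 1 of Lapanowski and Gaynanova (2020), with the separation $\Delta>0$ held fixed.

**Assumption 1.** The two classes are equally likely. Class $g$ contributes $n/2$ independent $N(\mu_g,\Sigma)$ rows to $X$, with known labels. The matrix $\Sigma$ is positive definite, and $\delta=(\mu_1-\mu_2)/2$ satisfies $\delta^\top\Sigma^{-1}\delta=\Delta^2$.

The Bayes error rate is $R_{\rm opt}=\Phi(-\Delta)$. We put
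$$c_\Delta=\Delta\phi(\Delta)/2 .$$

Let $\overline X$ be the overall sample mean and $d=(\overline X_1-\overline X_2)/2$. Orthonormal contrasts within the classes give $n-2$ *residual rows* with law $N(0,\Sigma)$. These rows, $d$ and $\overline X$ are mutually independent.

A direction $\beta$ defines the rule
$$\text{assign }x\text{ to class 1 if }\beta^\top(x-\overline X)\ge0. \tag{1}$$
Compressed LDA uses $\beta=S^{-1}d$, where $S$ is the within-class covariance of the compressed samples.

### 2.2 Compression Schemes

**Definition 1.** A *scheme with $N$ measurements* draws a random seed $\omega$ and observes $y_t=\langle A_t,X\rangle$ for $t=1,\dots,N$. Each $A_t\in\mathbb R^{n\times p}$ is a measurable function of $(\omega,y_1,\dots,y_{t-1})$. The scheme labels a new point $x$ by any measurable function of $(\omega,y_1,\dots,y_N,x)$. It is *non-adaptive* if the $A_t$ depend on $\omega$ only.

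Compressed LDA is non-adaptive, as is any fixed two-sided sketch $QXR$. Projected LDA and the method of Ye et al. (2017) are adaptive.

Let $R_{\rm ad}(N)$ be the infimum, over all schemes, of the worst-case expected error rate under Assumption 1. Define $R_{\rm na}(N)$ likewise for non-adaptive schemes.

### 2.3 Adaptive Compressed LDA

Let $\widetilde X$ hold $r$ residual rows and let $S=\widetilde X^\top\widetilde X/r$. A product $Sv$ costs only $r+p$ measurements. We first observe the projected data $z=\widetilde Xv$, and then the single compressed sample $\widetilde X^\top z$.

**Algorithm 1.** The inputs are integers $J\ge3$ and $r$, with $p<r\le n-2$. Let $\kappa=\kappa(J)\ge2$ be the constant of Lemma 5, and set
$$\rho=p/r,\quad r_0=\lceil r\rho^{1/4}\rceil,\quad b=\lceil p/J\rceil,\quad b'=b+\lceil b/J\rceil,\quad \ell=\lceil4\kappa^2\log(1/\rho)\rceil .$$
Let $S$ and $S_0$ be the second-moment matrices of the first $r$ and the first $r_0$ residual rows.

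1. Measure the two class means.
2. Start with $U_1=\mathbb R^p$. While $U_j\ne\{0\}$:
   - Measure $b'$ new residual rows on an orthonormal basis of $U_j$, obtaining a linear map $Y_j:U_j\to\mathbb R^{b'}$.
   - Let $V_j$ be the span of its top $\min(b,\dim U_j)$ right singular vectors.
   - Let $U_{j+1}$ be the orthogonal complement of $V_j$ in $U_j$.

   Define $T$ by $v^\top Tv=p^{-1}\sum_j\|Y_jP_{V_j}v\|^2$. If $r>p^6$, replace this whole step by reading the first $r_0$ rows and setting $T=S_0$.
3. For a vector $w$, define $Hw=v_\ell$, where $v_0=0$ and $v_{i+1}=v_i+(2\kappa T)^{-1}(w-S_0v_i)$.
4. Compute $\beta_0=Hd$ and $\beta=\beta_0+H(d-S\beta_0)$. Use rule (1).

The subspaces in Step 2 shrink linearly, so on average only half of each row is measured.

## 3 Error Bounds

Our first result identifies when compressed data are of any use.

**Theorem 1.** *Let $p\ge2$, $N_{\rm ad}=p(p+1)/2-1$ and $N_{\rm na}=p(p-1)$.*

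*(i) For every $n$, $R_{\rm ad}(N)=1/2$ if $N<N_{\rm ad}$, and $R_{\rm na}(N)=1/2$ if $N<N_{\rm na}$. This holds even if $\mu_1,\mu_2$ are given to the scheme.*

*(ii) Let $n\ge p+1$. If $\mu_1,\mu_2$ are given, then $R_{\rm ad}(N_{\rm ad})<1/2$ and $R_{\rm na}(N_{\rm na})<1/2$. Otherwise the same holds with $N_{\rm ad}+2$ and $N_{\rm na}+2p$ measurements.*

The next result shows that the initial cost is never recovered. It is subtracted from the budget in the error rate.

**Theorem 2.** *Let $p\ge4$. For every $n$, and even if $\mu_1,\mu_2$ are given,*
$$R_{\rm ad}(N)-R_{\rm opt}\ \ge\ c_\Delta\,\frac{p-3}{N-p^2/2+4p^{4/3}}\qquad\text{for }N\ge N_{\rm ad},$$
$$R_{\rm na}(N)-R_{\rm opt}\ \ge\ c_\Delta\,\frac{(p-3)^2}{N+(p-3)^2}\qquad\text{for all }N.$$

**Theorem 3.** *Fix $J$ and $\Delta$, and let $p\to\infty$ and $r/p\to\infty$. Algorithm 1 uses at most $(1/2+2/J)p^2+(1+o(1))r$ measurements. Uniformly under Assumption 1, its expected error rate is at most*
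$$R_{\rm opt}+(1+o(1))\,c_\Delta\Big(\frac pr+\frac p{\Delta^2n}\Big).$$

The upper and lower bounds match.

**Corollary 1.** *Fix $\Delta$, and let $p\to\infty$ and $n/N\to\infty$. Then*
$$R_{\rm ad}(N)-R_{\rm opt}=(1+o(1))\,\frac{c_\Delta\,p}{N-p^2/2}\qquad\text{if }\liminf N/p^2>1/2,$$
$$R_{\rm na}(N)-R_{\rm opt}=(1+o(1))\,\frac{c_\Delta\,p^2}{N}\qquad\text{if }N/p^2\to\infty .$$
*The second rate is attained by Compressed LDA with orthonormal contrasts as its compression matrix.*

Thus $0.49p^2$ adaptive measurements are worthless in the worst case, while $0.51p^2$ give the Bayes rate up to $O(1/p)$.

On the budget $N=(m+2)p$ with $m\gg p$, the bound of order $\sqrt{p/m}$ of Lapanowski and Gaynanova can be improved to $c_\Delta p/m$ by a fixed sketch, and no further. In particular, compressing features together with samples gains nothing to first order. With adaptivity the limit is $c_\Delta/(m-p/2)$, whenever $m/p$ stays above a constant larger than $1/2$.

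## 4 Extension to QDA

When the class covariances differ, adaptivity no longer saves a factor of $p$.

**Theorem 4.** *Let $p\ge3$, and let the classes be $N(e_1,\Sigma_1)$ and $N(-e_1,\Sigma_2)$. For every $n$ and every adaptive scheme with $N$ measurements, there are $\Sigma_1,\Sigma_2$ with eigenvalues in $[1/2,2]$ for which the expected error exceeds the Bayes error by at least $c\min(1,p^3/N)$. Here $c>0$ is an absolute constant.*

A Gaussian law can be learned in total variation from $m\gg p^2$ samples (Ashtiani et al., 2018), and reading them costs $mp$ measurements. Hence, given enough samples, uniformly consistent QDA is possible exactly when $N/p^3\to\infty$.

## 5 Discussion

For LDA, each adaptive measurement beyond the first $p^2/2$ is asymptotically worth a whole sample. A non-adaptive measurement is worth $1/p$ of a sample.

The threshold relies on $\Sigma$ being unrestricted, as it is in the guarantee for Compressed LDA. If its spectrum is known to lie in $[1/\kappa,\kappa]$, one can take $T=I$ and skip Step 2. Our proof uses compactness, so it does not bound the condition number of the hard instances.

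Algorithm 1 needs $O(np+p^3)$ arithmetic operations for fixed $J$. Its constants grow quickly with $J$, and we make no empirical claim for it. The error inside the window $N=(1/2+o(1))p^2$ and the sharp constant for QDA remain open.

## Appendix A. Proofs of Theoretical Results

We first describe the prior, then prove the theorems, and then prove the supporting lemmas.

| Result | Lemmas used |
|---|---|
| Theorem 1 | 1 (counting), 2 (continuity) |
| Theorem 2 | 1, 3 (van Trees bound), 4 (information) |
| Theorem 3 | 5 (preconditioner) |
| Theorem 4 | 4 |

### A.1 The Prior

In the lower bounds we may take the $A_t$ orthonormal, by Gram–Schmidt, replacing any redundant measurement by a new direction. We may also assume $np\ge N$, since extra samples can be ignored.

We use the following standard fact, which follows by induction on $t$.

**(G)** Let $Z$ be standard Gaussian. Choose orthonormal directions $a_t$ using the earlier answers $\langle a_s,Z\rangle$ and side variables independent of $Z$. Then the answers are independent $N(0,1)$. Given the side variables and the first $t$ answers, $Z$ has the law of $P_tZ+P_t^\perp Z'$. Here $P_t$ projects onto ${\rm span}(a_1,\dots,a_t)$, and $Z'$ is an independent copy of $Z$.

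For $\tau>0$, let $W\in\mathbb R^{(p-1)\times p}$ be standard Gaussian and set
$$F=\begin{pmatrix}\tau e_1^\top\\ W\end{pmatrix},\qquad \Sigma=F^\top F,\qquad \mu_1=-\mu_2=\tau\Delta e_1. \tag{2}$$
The matrix $F$ is almost surely invertible and $\delta=F^\top(\Delta e_1)$, so Assumption 1 holds.

We allow the scheme to know $\tau$, and therefore the means. After subtracting them, the training matrix is
$$ZF=\tau\xi e_1^\top+GW,$$
where $Z=(\xi,G)\in\mathbb R^{n\times p}$ is standard Gaussian with first column $\xi$.

Fix $t\le N$ with $t<p(p-1)$. The answers are
$$y_s=\langle G^\top A_s,W\rangle+\tau\xi^\top A_se_1 .$$
Orthonormalize $G^\top A_1,\dots,G^\top A_t$ into $B_1,\dots,B_t$, inserting a new direction by a fixed rule whenever one is redundant. Let $L_s={\rm span}(B_1,\dots,B_s)$, with projection $P_s$.

By induction, $y_s$, $A_{s+1}$ and $B_{s+1}$ are functions of $\omega$, $Z$ and $(\langle B_i,W\rangle)_{i\le s}$. Applying (G) to $W$ shows that $(W,(A_s,B_s)_{s\le t})$ has the following property.

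**Definition 2.** A random tuple $(W,(A_s,B_s)_{s\le t})$, with each of the two sequences orthonormal, is *admissible* if the following holds for $0\le s\le t$. Given
$$\mathcal H_s=\big(P_sW,\ (A_i,B_i)_{i\le\min(s+1,t)}\big),$$
the matrix $W$ has the law of $P_sW+P_s^\perp W'$, where $W'$ is an independent standard Gaussian matrix.

Equivalently, $\mathbb Ef(\mathcal H_s,W)=\mathbb Ef(\mathcal H_s,P_sW+P_s^\perp W')$ for all bounded continuous $f$. Both sides integrate bounded continuous functions of the tuple, so admissibility survives weak limits. Admissible laws are tight, because $W$ is standard Gaussian and the other entries are bounded.

Hence, along some sequence $\tau\to0$, the tuples of a given scheme converge in law to an admissible *limit tuple*. By Skorokhod's theorem we may realize this convergence almost surely. For a non-adaptive scheme, $(B_s)$ is independent of $W$, and this also survives the limit.

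Let $u(W)\in\mathbb R^p$ be the vector of signed maximal minors of $W$. It is polynomial in $W$, satisfies $Wu(W)=0$, and spans $\ker W$ when $W$ has full rank. For a space $L$ of matrices with $p$ columns, put
$$k_L(v)=\dim\{c: cv^\top\in L\}.$$
If $v_1,\dots,v_j$ are linearly independent, the spaces $\{cv_i^\top\}$ form a direct sum. Therefore
$$k_L(v_1)+\dots+k_L(v_j)\le\dim L. \tag{3}$$
Also, $c$ is orthogonal to $Dv$ for all $D\in L^\perp$ exactly when $cv^\top\in L$. So for $L\subset\mathbb R^{(p-1)\times p}$,
$$\dim\{Dv:D\in L^\perp\}=p-1-k_L(v). \tag{4}$$

### A.2 Proofs of the Theorems

**Proof of Theorem 1.** (i) A coin flip has error $1/2$, so only the lower bound needs proof. Use the prior (2) with $t=N$.

For $\alpha=(P,M,\eta)$, let $\mathcal L_\alpha$ be the law of
$$\Psi_\alpha(W',\gamma)=(M+P^\perp W')^\top\gamma+\eta e_1,$$
where $W'$ and $\gamma\in\mathbb R^{p-1}$ are independent and standard Gaussian.

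Condition on $\omega$, $Z$ and $(\langle B_s,W\rangle)_{s\le N}$. This fixes the classifier. A test point from class 1 or 2 then has law $\mathcal L_{\alpha_\pm}$, with $\alpha_\pm=(P_N,P_NW,\pm\tau\Delta)$, convolved with the same $N(0,\tau^2e_1e_1^\top)$ noise. So the expected error is at least
$$\tfrac12-\tfrac12\,\mathbb E\,{\rm TV}(\mathcal L_{\alpha_+},\mathcal L_{\alpha_-}). \tag{5}$$

Pass to the limit tuple, and put $u=u(W)$ and $\alpha_0=(P_N,P_NW,0)$. Lemma 1(i) in the adaptive case, and Lemma 1(iii) in the non-adaptive case, give $k_{L_N}(u)\le p-2$ almost surely. By (4), some $D\in L_N^\perp$ has $Du\neq0$.

Consider the derivative of $\Psi_{\alpha_0}$ at $(W',\gamma)=(W,Du)$. Its range contains ${\rm range}(W^\top)=u^\perp$. It also contains $D^\top Du$, which is not orthogonal to $u$. So the derivative has rank $p$ at one point, and therefore almost everywhere, since the map is polynomial.

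As $\alpha_\pm\to\alpha_0$, Lemma 2 shows that the distance in (5) tends to zero almost surely. Bounded convergence proves (i).

(ii) We find $\beta\ne0$ orthogonal to the first $p-1$ residual rows. A non-adaptive scheme reads these rows in full. An adaptive scheme measures row $j$ only on the common kernel of the earlier rows, at total cost $p+(p-1)+\dots+2=N_{\rm ad}$.

The line through $\Sigma^{1/2}\beta$ is uniformly distributed. Thus $a=|\beta^\top\delta|/\|\beta\|_\Sigma$ is almost surely positive, and its law depends only on $p$ and $\Delta$.

Classify by the nearest projected mean. With known means, the error is $\mathbb E\Phi(-a)<1/2$. Otherwise, measure $\beta^\top\overline X_1$ and $\beta^\top\overline X_2$, or both sample means in the non-adaptive case. By independence, the error is then
$$\tfrac12-\tfrac12\,\mathbb E\Big[\{2\Phi(a\sqrt n)-1\}\{2\Phi(a/\sqrt{1+1/n})-1\}\Big]<\tfrac12.\qquad∎$$

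**Proof of Theorem 2.** Use the prior (2). Given $(\omega,W)$, the scheme measures $Z$ in the directions
$$A_sF^\top=(\tau A_se_1,\ A_sW^\top).$$
Let $a_1,\dots,a_N$ be their orthonormalization, and put
$$I_\tau=\mathbb E\big\|\mathbb E[G^\top\xi\mid\omega,W,y]\big\|^2,\qquad \Xi_t=\sum_{s\le t}\|a_se_1\|^2 .$$

For $2\le j\le p$, let $M_j$ be the symmetric operator $Z\mapsto Z(e_1e_j^\top+e_je_1^\top)$. It has trace zero, and the coordinates of $G^\top\xi$ are $\frac12\langle Z,M_jZ\rangle$.

For a non-adaptive scheme, Lemma 4(ii) gives $I_\tau\le N$. Lemma 3 with $\tau\to0$ then proves the second bound.

Now let the scheme be adaptive. For a unit matrix $a$ we have $\sum_j\|M_ja\|^2=1+(p-2)\|ae_1\|^2$. So Lemma 4(i) gives
$$I_\tau\le N+(p-2)\,\mathbb E\,\Xi_N. \tag{6}$$

We show that the early measurements contribute little to $\Xi_N$. Take
$$h_0=\lceil p^{2/3}\rceil,\qquad t=\{p(p+1)-h_0(h_0+1)\}/2 .$$
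Since $2\le h_0\le p$, we have $0\le t<N_{\rm ad}\le\min\{N,p(p-1)\}$.

Define $t\times t$ matrices by $\Gamma_{ij}=\langle A_iW^\top,A_jW^\top\rangle$ and $\Lambda_{ij}=\langle A_ie_1,A_je_1\rangle$. The Gram matrix of the $A_sF^\top$ is $\Gamma+\tau^2\Lambda$, and $0\preceq\Lambda\preceq I$. Hence
$$\Xi_t={\rm tr}\{(\Gamma+\tau^2\Lambda)^{-1}\tau^2\Lambda\}=t-{\rm tr}\{(\Gamma+\tau^2\Lambda)^{-1}\Gamma\}\le\sum_{i=1}^t\frac{\tau^2}{\lambda_i(\Gamma)+\tau^2}.$$

Pass to the limit tuple. The last sum is at most $t$, and its limit superior is at most the nullity of the limiting $\Gamma$. Since $AW^\top=0$ exactly when $A=c\,u(W)^\top$ for some $c$, this nullity is $k_L(u(W))$ for $L={\rm span}(A_1,\dots,A_t)$.

In Lemma 1, part (i) forces $h\ge h_0$. Part (ii) then bounds the nullity by $t/h_0\le p^{4/3}$. We also have $\Xi_N\le\Xi_t+N-t$ and $t\ge p^2/2-h_0^2/2\ge p^2/2-p^{4/3}$. The reverse Fatou lemma gives
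$$\limsup\,\mathbb E\,\Xi_N\le K:=N-p^2/2+2p^{4/3}.$$

By (6),
$$\limsup I_\tau\le(p-1)K+p^2/2\le(p-1)(K+p).$$
Lemma 3 now bounds the worst-case excess error below by $c_\Delta(p-3)/(K+2p)$. This implies the first bound. ∎

**Proof of Theorem 3.** Step 1 costs $2p$ measurements. Step 4, including its two applications of $H$, costs at most $2\ell(r_0+p)+r+p=(1+o(1))r$.

If $r\le p^6$, Lemma 5 bounds the cost of Step 2. It also gives $\kappa^{-1}T\preceq\Sigma\preceq\kappa T$ outside an event of probability $e^{-cp}=o(\rho)$. If $r>p^6$, Step 2 costs $pr_0=o(r)$, and the same matrix inequality follows from (8) below.

Steps 3 and 4 commute with linear changes of coordinates, so we now take $\Sigma=I$. For a standard Gaussian $a\times a'$ matrix $G$, Davidson and Szarek (2001) show that with probability at least $1-2e^{-x^2/2}$,
$$\big(\sqrt a-\sqrt{a'}-x\big)\|v\|\le\|Gv\|\le\big(\sqrt a+\sqrt{a'}+x\big)\|v\|\quad\text{for all }v. \tag{7}$$
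Take $x^2=p\rho^{-1/12}$. Outside an event of probability $o(\rho)$,
$$\|S_0-I\|_{\rm op}+\|S-I\|_{\rm op}+\|d-\delta\|=O(\rho^{1/3}). \tag{8}$$
Call the intersection of these events good.

On the good event, $E=I-(2\kappa T)^{-1}S_0$ is self-adjoint for the $S_0$ inner product, with spectrum in $[0,1-1/(4\kappa^2)]$. So $\|E^\ell\|_{\rm op}=O(\rho)$. Since $H=(I-E^\ell)S_0^{-1}$, we get $\|I-HS\|_{\rm op}=O(\rho^{1/3})$.

Put $\widehat\beta=S^{-1}d$. Step 4 gives $\beta-\widehat\beta=-(I-HS)^2\widehat\beta$. On the good event, therefore,
$$\|\beta-\widehat\beta\|=O(\rho^{2/3}),\qquad\|\beta-\delta\|=o(1).$$

The inverse Wishart moments (von Rosen, 1988) are
$$\mathbb ES^{-1}=\frac r{r-p-1}I,\qquad \mathbb ES^{-2}=\frac{r^2(r-1)}{(r-p)(r-p-1)(r-p-3)}I .$$
Since $d\sim N(\delta,I/n)$ is independent of $S$, they give
$$\mathbb E\|\widehat\beta-\delta\|^2=(1+o(1))(\Delta^2p/r+p/n).$$
By Minkowski's inequality, the same upper bound holds for $\mathbb E[\|\beta-\delta\|^2\mathbf 1_{\rm good}]$.

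The mean $\overline X$ is independent of $\beta$. Averaged over it, rule (1) has error $\Phi(-a/\sqrt{1+1/n})$, where $a=\beta^\top\delta/\|\beta\|$. On the good event $a\ge(\Delta^2-\|\beta-\delta\|^2)^{1/2}$, so this error is at most
$$R_{\rm opt}+(1+o(1))\frac{\phi(\Delta)}{2\Delta}\|\beta-\delta\|^2+O(1/n).$$
Both $1/n$ and the probability of the bad event are $o(\rho)$. Taking expectations completes the proof. ∎

**Proof of Corollary 1.** Theorem 2 gives both lower bounds.

For the adaptive upper bound, fix a large $J$ and apply Theorem 3 with
$$r=\big\lfloor(1-1/J)\{N-(1/2+2/J)p^2\}\big\rfloor .$$
Let $p\to\infty$, and then $J\to\infty$.

For the non-adaptive upper bound, read the class means and $r=\lfloor N/p\rfloor-2$ residual rows. Use $\beta=\widehat\beta$ in the preceding proof. ∎

**Proof of Theorem 4.** Let $q=\lfloor(p-1)/2\rfloor$. Write $x=(x_0,z,\gamma)\in\mathbb R\times\mathbb R^q\times\mathbb R^q$, with any leftover coordinate pure noise. In the class with sign $\pm$, let
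$$x_0\sim N(\pm1,1),\qquad z=\pm\Theta\gamma+\xi,$$
where $\gamma$ and $\xi$ are standard Gaussian, and $x_0,\gamma,\xi$ are independent. Restrict the entries of $\Theta$ to $[-1/(12q),1/(12q)]$. Then $\|\Theta\|\le1/12$, and the eigenvalue condition holds.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^p$. The excess error $e(\Theta)$ of a fixed classifier is the integral of
$$\varphi(x)\,e^{-(1+\|\Theta\gamma\|^2)/2}\,|\sinh(x_0+z^\top\Theta\gamma)|$$
over the set where it disagrees with ${\rm sign}(x_0+z^\top\Theta\gamma)$.

Take two parameters and put $D=\Theta-\Theta'$. Let $\Omega$ be the event that $\|\Theta\gamma\|$, $\|\Theta'\gamma\|$, $|z^\top\Theta\gamma|$ and $|z^\top\Theta'\gamma|$ are all at most 1. When $x_0$ lies between the two Bayes thresholds, the classifier disagrees with one of the two rules. Integrating over such $x_0$ gives
$$e(\Theta)+e(\Theta')\ge c\,\mathbb E_\varphi[\mathbf 1_\Omega(z^\top D\gamma)^2].$$

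Under $\varphi$, Markov's inequality gives $\mathbb P(\Omega^c)\le1/36$. Moreover $\mathbb E(z^\top D\gamma)^2=\|D\|^2$ and $\mathbb E(z^\top D\gamma)^4\le9\|D\|^4$. By Cauchy–Schwarz, the right side above is at least $c\|D\|^2/2$. A measurable minimizer $\widehat\Theta$ of the continuous function $e$ over the cube therefore satisfies
$$\|\widehat\Theta-\Theta\|^2\le(4/c)\,e(\Theta).$$

Give the entries of $\Theta$ independent priors with density proportional to $\cos^2(6\pi q\theta)$. Each has Fisher information $144\pi^2q^2$. Let $\psi$ be the $\Theta$-gradient of the joint log-density of $(\Theta,X)$, and let $\bar\psi=\mathbb E[\psi\mid\omega,\Theta,y]$. Integration by parts gives
$$q^2=\mathbb E\langle\widehat\Theta-\Theta,\psi\rangle=\mathbb E\langle\widehat\Theta-\Theta,\bar\psi\rangle .$$

The likelihood part of $\psi_{ij}$ is $\sum_l\pm\xi_{li}\gamma_{lj}$, summed over the training samples. It equals $\frac12\langle Z,M_{ij}Z\rangle$, where $Z$ collects the underlying standard Gaussian variables. The operator $M_{ij}$ swaps two columns with signs and annihilates the rest, so $\sum_{i,j}M_{ij}^2\preceq qI$.

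The likelihood part has mean zero given $\Theta$. Lemma 4(i) thus gives $\mathbb E\|\bar\psi\|^2\le qN+144\pi^2q^4$. By Cauchy–Schwarz,
$$\mathbb E\|\widehat\Theta-\Theta\|^2\ge\frac{q^4}{qN+144\pi^2q^4}.$$
The theorem follows because $q\ge p/4$. ∎

### A.3 Supporting Lemmas

**Lemma 1 (Counting).** *For an admissible tuple of length $t$, put $u=u(W)$ and $h=p-k_{L_t}(u)$. Almost surely:*

*(i) $t\ge\{p(p+1)-h(h+1)\}/2$;*

*(ii) $h\,k_L(u)\le t$ for $L={\rm span}(A_1,\dots,A_t)$;*

*(iii) $p(p-h)\le t$ if $(B_s)$ is independent of $W$.*

*Proof.* Put $k_s=k_{L_s}(u)$. Then $k_0=0$ and $k_{s+1}-k_s\in\{0,1\}$. Given $\mathcal H_s$, the matrix $W$ has a positive density on the affine space $\mathcal A_s=W+L_s^\perp$. Let $U_s$ be the span of $u(\mathcal A_s)$.

Differentiating $Wu(W)=0$ in a direction $D\in L_s^\perp$ gives $Du=-W\dot u$, with $\dot u\in U_s$. By (4), $\dim WU_s\ge p-1-k_s$. Since $u$ is a nonzero vector in $U_s\cap\ker W$, we get $\dim U_s\ge p-k_s$.

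Now let $L$ be any space determined by $\mathcal H_s$. On $\mathcal A_s$, the function $k_L(u(\cdot))$ is the nullity of a matrix with polynomial entries. It is therefore constant on a dense open set of full measure, which almost surely contains $W$. By continuity, the image of that set under $u(\cdot)$ still spans $U_s$. So, almost surely,
$$\{v:k_L(v)=k_L(u)\}\ \text{ spans at least }p-k_s\text{ dimensions}. \tag{9}$$

Taking $s=t$ in (9) and using (3) gives (ii). In case (iii), condition on $(B_s)$ alone. The same argument on the whole matrix space gives $p$ independent vectors with $k_{L_t}(v)=k_t$, and (3) applies.

For (i), let $k=k_t$, and assume $k\ge1$, since the case $k=0$ is trivial. For $1\le j\le k$, choose $s$ with $k_s=j-1$ and $k_{s+1}=j$. The space $L_{s+1}$ is determined by $\mathcal H_s$, and (9) holds for all of the finitely many $s$ simultaneously. So
$$\mathcal V_j=\{v:k_{L_t}(v)\ge j\}$$
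spans at least $p-j+1$ dimensions.

Pick $p-k+1$ independent vectors in $\mathcal V_k$. Extend them to a basis with one vector from each of $\mathcal V_{k-1},\dots,\mathcal V_1$ in turn. By (3),
$$t\ge k(p-k+1)+k(k-1)/2=\{p(p+1)-h(h+1)\}/2.\qquad∎$$

The next lemma is a special case of known results (Aleksandrova et al., 1999). We include its short proof.

**Lemma 2 (Continuity).** *Let $\Psi_\alpha:\mathbb R^a\to\mathbb R^p$ be jointly smooth in $\alpha$ and its argument. Suppose the derivative of $\Psi_{\alpha_0}$ has rank $p$ almost everywhere. Then the image of the standard Gaussian law under $\Psi_\alpha$ is continuous in total variation at $\alpha_0$.*

*Proof.* Near a point of rank $p$, append $a-p$ coordinates to $\Psi_\alpha$. This gives a diffeomorphism on a small ball, for all $\alpha$ near $\alpha_0$.

For a continuous density with compact support in that ball, the image densities converge in $L^1$, by change of variables and Scheffé's lemma. Dropping the appended coordinates cannot increase the distance. By a partition of unity, the Gaussian law is a finite sum of such pieces plus a measure of arbitrarily small mass. ∎

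**Lemma 3 (Van Trees bound for misclassification).** *Let $p\ge4$ and $I_\tau=\mathbb E\|\mathbb E[G^\top\xi\mid\omega,W,y]\|^2$. Under the prior (2), the expected excess error of any scheme is at least*
$$c_\Delta\Big\{1+\frac{I_\tau+\tau^2(p-1)}{(p-1)(p-3)}\Big\}^{-1}.$$

*Proof.* Write $W=(\tau\vartheta,W_2)$ with $\vartheta\in\mathbb R^{p-1}$. The training data are determined by $W_2$, $G$ and $\zeta=G\vartheta+\xi$. Given these, $\vartheta$ is Gaussian, with log-density gradient
$$\psi=G^\top\xi-\tau^2\vartheta .$$

A test point has the form $(\tau z,W_2^\top\gamma)$. Here $\gamma$ is standard Gaussian and, given $\gamma$, we have $z\sim N(s\pm\Delta,1)$ with $s=\gamma^\top\vartheta$. Given $(\omega,y,W_2,\gamma)$, let $C$ be the set of values of $z$ assigned to class 1.

With $\chi(x)=e^{-x^2/2}$, define
$$e(s)=\int_{C\triangle[s,\infty)}|z-s|\,\chi(z-s)\,dz,\qquad f(s)=\int\chi(z-s)\{\mathbf 1_{z\ge s}-\mathbf 1_C(z)\}\,dz .$$
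Since
$$\tfrac12|\phi(x-\Delta)-\phi(x+\Delta)|=\phi(\Delta)\chi(x)|\sinh\Delta x|\ge2c_\Delta|x|\chi(x),$$
the conditional excess error is at least $2c_\Delta e(s)$.

The function $f$ is smooth and bounded, with bounded derivative. We claim that
$$|f'(s)+1|\le e(s),\qquad f(s)^2\le2e(s). \tag{10}$$
The first inequality follows from $f'(s)=\int_C\chi'(z-s)\,dz$, together with $\int_0^\infty\chi'=-1$ and $|\chi'(x)|=|x|\chi(x)$. For the second, any function $0\le w\le1$ on $[0,\infty)$ satisfies $(\int w)^2\le2\int xw(x)\,dx$. Apply this on each side of $s$, and note that the two sides contribute to $f$ with opposite signs.

Put $\bar\psi=\mathbb E[\psi\mid\omega,W,y]$, $\mathcal I=\mathbb E\bar\psi\bar\psi^\top$ and $\bar e=\mathbb E[e(s)\mid\gamma]$. Integrate by parts in $\vartheta$ with $(\omega,W_2,G,\zeta,\gamma)$ fixed, which keeps $C$ fixed. By (10),
$$\mathbb E[f(s)\,\gamma^\top\bar\psi\mid\gamma]=\mathbb E[f(s)\,\gamma^\top\psi\mid\gamma]=-\|\gamma\|^2\,\mathbb E[f'(s)\mid\gamma]\ge\|\gamma\|^2(1-\bar e).$$

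Let $j(\gamma)=\gamma^\top\mathcal I\gamma/\|\gamma\|^4$. Cauchy–Schwarz and (10) give
$$1-2\bar e\le(1-\bar e)_+^2\le2\bar e\,j(\gamma),$$
so $2\bar e\ge1/\{1+j(\gamma)\}$.

By rotational symmetry and $\mathbb E\|\gamma\|^{-2}=1/(p-3)$, we have $\mathbb Ej(\gamma)={\rm tr}\,\mathcal I/\{(p-1)(p-3)\}$. Finally, ${\rm tr}\,\mathcal I=I_\tau+\tau^2(p-1)$, because $\mathbb E[G^\top\xi\mid W]=0$. Jensen's inequality completes the proof. ∎

**Lemma 4 (Information).** *In the setting of (G), let $M$ be a symmetric operator with trace zero. Let $Q(M)$ be the conditional expectation of $\frac12\langle Z,MZ\rangle$ given the side variables and the first $N$ answers.*

*(i) For adaptive directions, $\mathbb EQ(M)^2\le\sum_{t\le N}\mathbb E\|Ma_t\|^2$.*

*(ii) For non-adaptive directions and the operators $M_j$ in the proof of Theorem 2, $\sum_{j=2}^p\mathbb EQ(M_j)^2\le N$.*

*Proof.* (i) Put $z_t=\langle a_t,Z\rangle$ and $m_t=P_tZ=m_{t-1}+z_ta_t$. The conditional expectation after $t$ answers is
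$$Q_t=\tfrac12\{\langle m_t,Mm_t\rangle-{\rm tr}(P_tM)\}.$$
Its martingale increment is
$$Q_t-Q_{t-1}=z_t\langle a_t,Mm_{t-1}\rangle+\tfrac12(z_t^2-1)\langle a_t,Ma_t\rangle .$$
This has conditional variance $\langle a_t,Mm_{t-1}\rangle^2+\frac12\langle a_t,Ma_t\rangle^2$.

The first of these two terms can be large. To control it, use the potential $\Pi_t=\|P_t^\perp Mm_t\|^2$. Given the first $t-1$ answers, its expectation is
$$\Pi_{t-1}-\langle a_t,Mm_{t-1}\rangle^2+\|P_t^\perp Ma_t\|^2 .$$
The large term cancels in $Q_t^2+\Pi_t$. Therefore
$$\mathbb E(Q_N^2+\Pi_N)=\sum_{t\le N}\mathbb E\big[\|P_t^\perp Ma_t\|^2+\tfrac12\langle a_t,Ma_t\rangle^2\big]\le\sum_{t\le N}\mathbb E\|Ma_t\|^2 .$$

(ii) Given the side variables, $P=P_N$ is fixed. Write it in $n\times n$ blocks $P_{ij}$, indexed by the columns of $Z$. Then
$$\mathbb EQ(M_j)^2=\tfrac12{\rm tr}(PM_jPM_j)={\rm tr}(P_{11}P_{jj})+{\rm tr}(P_{1j}^2)\le{\rm tr}P_{jj}+\|P_{1j}\|^2 .$$
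Since $P^2=P$, we have $\sum_{j\ge2}\|P_{1j}\|^2\le{\rm tr}P_{11}$. Summing over $j$ gives at most ${\rm tr}P=N$. ∎

**Lemma 5 (Preconditioner).** *For each $J\ge3$ there are $\kappa\ge2$ and $c>0$ such that the following holds for all large $p$ and every $\Sigma$. The loop in Step 2 uses at most $2p$ rows and $(1/2+2/J)p^2$ measurements. With probability at least $1-e^{-cp}$, it yields $\kappa^{-1}T\preceq\Sigma\preceq\kappa T$.*

*Proof.* There are at most $J$ stages, and $Jb'\le2p$ for large $p$. The number of measurements is
$$b'\sum_{j\ge0}(p-jb)_+\le b'\Big(p+\frac{p^2}{2b}\Big)=\Big\{\Big(1+\frac1J\Big)\Big(\frac12+\frac1J\Big)+o(1)\Big\}p^2 .$$
For large $p$, this is at most $(1/2+2/J)p^2$.

Fix a stage $j$, condition on the earlier stages, and put $k=\dim V_j$. In a suitable orthonormal basis of $U_j$,
$$\|v\|_\Sigma=\|Dv\|,\qquad Y_j=GD,$$
where $D={\rm diag}(\sigma_1\ge\sigma_2\ge\cdots)$ and $G$ is standard Gaussian. Let $G_1$ consist of the first $k$ columns of $G$.

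By (7), outside an event of exponentially small probability, $\|G\|_{\rm op}\le3\sqrt p$ and $\sigma_{\min}(G_1)\ge c_1\sqrt p$. Here $c_1>0$ depends only on $J$. The $k$-th singular value of $Y_j$ is then at least $c_1\sqrt p\,\sigma_k$.

For $v\in V_j$, split $Dv=(v',v'')$ after its first $k$ coordinates. Then
$$\|v''\|\le\sigma_k\|v\|\le\frac{\|Y_jv\|}{c_1\sqrt p},\qquad c_1\sqrt p\,\|v'\|\le\|G_1v'\|\le\|Y_jv\|+3\sqrt p\,\|v''\| .$$
So $\|v\|_\Sigma\le C_J\|Y_jv\|/\sqrt p$.

For $w\in U_{j+1}$, the vectors $Y_jv$ and $Y_jw$ are orthogonal. Hence
$$\|Y_jv\|\le\|Y_j(v+w)\|\le3\sqrt p\,\|v+w\|_\Sigma .$$
These two bounds and the triangle inequality show that $\|v+w\|_\Sigma^2$ and $\|Y_jv\|^2/p+\|w\|_\Sigma^2$ agree up to a factor depending only on $J$. Iterating over the at most $J$ stages proves the lemma. ∎
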